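# IS APPROXIMATE CONSTRAINED SAMPLING ANY CHEAPER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When exact constrained sampling from a language model (LM) is expensive, the usual advice is to sample approximately. We bound what this can save. Call a sampler *$(\varepsilon,\delta)$-covering* if, for every LM, each event of probability at least $\varepsilon$ under the constrained distribution contains one of its outputs with probability at least $1-\delta$. Drawing $m$ samples with Constrained Adaptive Rejection Sampling (CARS) achieves this with $\delta=(1-\varepsilon)^m$. We consider samplers that know the constraint, see the LM only through next-token distributions, and evaluate the prefixes of what they output. On **every** LM and constraint with sequences of length at most $H$, such a sampler needs in expectation at least $(1-\varepsilon)\kappa(\delta)$ times the forward passes of those $m$ CARS samples with caching, less $O_\delta(H)$. The constant $\kappa(\delta)$ is explicit and cannot be increased. It is $0.81$ at $\delta=0.05$ and tends to $1$ as $\delta\to0$. When cost is counted in whole-sequence calls, we determine the optimum on each instance up to the factor $\kappa(\delta)$ and an additive $O_\delta(1)$. In particular, invalid mass at sufficiently rare prefixes costs a covering sampler nearly what it costs rejection sampling.

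## 1 INTRODUCTION

Fuzzing and molecule generation need outputs that satisfy a constraint and still reflect the LM's distribution. CARS (Parys et al., 2026) produces such samples exactly, by removing from its proposal the invalid continuations of every prefix it visits. Approximate alternatives include ASAp (Park et al., 2024), Markov chain Monte Carlo (Anaya Gonzalez et al., 2025) and sequential Monte Carlo (Loula et al., 2025).

Anonymous (2026) computes the expected cost of CARS and proves it optimal among strategies that exclude invalid mass along their own draws. That class leaves out reweighting, resampling and all approximate methods. The same paper identifies *global* constraints, which are violated at many rarely visited prefixes, as the case where CARS is slow. For these it recommends an approximate method or a different prompt.

The recommendation raises two questions. *(i)* **Speed:** on a given LM and constraint, how much cheaper than CARS can an approximate sampler be? *(ii)* **Scope:** for which sampling jobs is the saving large?

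Existing lower bounds do not answer them. Those for approximate samplers exhibit hard LMs and say nothing about the LM at hand. The instance-wise bound of Zhang (2026) uses exactness to force a query to each individual item, whereas an approximate sampler may ignore any single rare prefix forever. *What is needed is a lower bound that holds on each instance and survives the loss of exactness.*

We prove one for black-box samplers under the covering guarantee, which is roughly what a fuzzer asks for: a bug triggered by an $\varepsilon$ fraction of valid inputs should be found with probability $1-\delta$. The outputs may be biased, dependent and as numerous as the sampler likes. The key idea is that covering is equivalent to a hitting problem on the prefix tree.

**Speed: how much can approximation save?** Let $m$ exact samples give the same guarantee as the sampler. Up to an additive term linear in the length cap, the sampler must make a fraction $(1-\varepsilon)\kappa(\delta)$ of the forward passes that CARS makes for them (Theorem 3.1). For $\varepsilon=0.01$ and $\delta=0.05$, it can therefore save at most 20%. An example shows that $\kappa(\delta)$ is the right constant (Theorem 3.2). In whole-sequence calls, the optimum is governed by a weighted width of the prefix tree. CARS's rejected calls exceed that width by at most a logarithmic factor (Theorem 3.3 and Corollary 3.4).

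**Scope: when does approximation pay?** Global constraints are no exception. A covering sampler pays for the mass at sufficiently rare prefixes at nearly the rate of rejection sampling (Corollary 4.1), even if masking invalid tokens happens to be exactly right for the LM at hand. But it need only pay for $m\approx\ln(1/\delta)/\varepsilon$ samples. On some instances, a job of $n\gg m$ samples then becomes about $n/m$ times cheaper.

## 2 APPROXIMATE SAMPLING AS A HITTING PROBLEM

This section fixes the model and proves the equivalence on which the later results rest. All proofs are in Appendix A.

Fix a finite vocabulary, an end marker $\dashv$, and a cap $H$ on the length of a sequence, marker included. An LM $P$ is a table of next-token distributions $P(\cdot\mid v)$, one for each marker-free prefix $v$, with $\dashv$ forced at length $H-1$. A constraint is a set $\mathcal L$ of complete sequences. We assume $Z=P(\mathcal L)>0$, and the target is $P^{\mathcal L}=P(\cdot\mid\mathcal L)$.

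Let $V$ be the tree of proper prefixes $v$ of valid sequences with $P(v)>0$. Write $Z_v$ for the mass of the valid sequences extending $v$. Write $b_v$ for the probability that the next token after $v$ leaves no valid completion. An *antichain* is a set $S\subseteq V$ in which no member extends another. For an antichain, $P(S)$ and $Z_S$ denote the sums of $P(v)$ and $Z_v$ over $S$.

**Samplers and their cost.** A sampler is a randomized adaptive algorithm that knows $\mathcal L$ and has unlimited computation. A *forward pass* evaluates a prefix $v$ and returns $P(\cdot\mid v)$. It is allowed once the parent of $v$ has been evaluated. Let $T$ be the set of evaluated prefixes, so that $|T|$ counts passes with perfect caching. A *call* evaluates the prefixes of one sequence, whose tokens the sampler may choose freely.

The sampler stops almost surely with a finite list of outputs, all of whose proper prefixes lie in $T$. A method that prints $n$ sequences without evaluating them can comply at a cost of $nH$ passes or $n$ calls.

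**The cost of CARS.** We let CARS cache its passes and abandon a draw at its first mistake. Put
$$\rho_v=\frac{Z-Z_v}{Z-Z_v+P(v)}.$$
Anonymous (2026, Theorems A.2(b) and 3.1) shows that CARS visits $v$ by its $m$-th valid sample with probability $1-\rho_v^m$, and gives its expected number of rejected calls. Thus its expected passes and rejected calls are
$$F(m)=\sum_{v\in V}(1-\rho_v^m),\qquad \mathrm{Rej}(m)=\sum_{v\in V}b_v(1-\rho_v^m). \tag{1}$$

**Covering.** Fix $\varepsilon,\delta\in(0,1)$ and write
$$\theta=\frac{\varepsilon}{1-\varepsilon},\qquad \lambda=\ln\frac1\delta .$$
A sampler *covers* $P$ if, for each $E\subseteq\mathcal L$ with $P^{\mathcal L}(E)\ge\varepsilon$, the probability that no output lies in $E$ is at most $\delta$. It is *$(\varepsilon,\delta)$-covering* if it covers every LM with positive valid mass. Standard guarantees imply covering:

- If $n$ outputs are within total variation (TV) $\eta$ of $n$ independent exact samples, the sampler is $(\varepsilon,(1-\varepsilon)^n+\eta)$-covering for every $\varepsilon$.
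- If weighted outputs estimate each fixed event's probability with error below $\varepsilon$, with confidence $1-\delta$, the sampler is $(\varepsilon,\delta)$-covering.

**Example 2.1** (Running example). The valid sequences are $u\dashv$ for $u\in\{0,1\}^{40}$. The LM picks $u$ uniformly. It then stops with probability $q_u$, and otherwise emits $0\dashv$. The $q_u$ average to $Z=10^{-4}$, and none exceeds $2Z$. This is a global constraint: CARS almost never meets the same mistake twice, and it needs about $10^4$ calls per sample. Masking needs one call, and it is exact if all the $q_u$ are equal.

**Weights.** Give each $v\in V$ the weight
$$x_v=\frac{P(v)/\theta+Z_v}{Z},\qquad x(S)=\sum_{v\in S}x_v .$$
For an antichain $S$, the condition $x(S)\ge1$ is the same as $P(S)\ge\theta(Z-Z_S)$. It says that if everything below $S$ were valid, $S$ would carry at least $\varepsilon$ of the target. A random set of prefixes, closed under taking parents, is *hitting* if it misses each antichain $S$ with $x(S)\ge1$ with probability at most $\delta$.

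**Lemma 2.2** (Covering is hitting). *Fix $P$.*

*(a) If a sampler covers every LM with positive valid mass within TV distance $\theta Z$ of $P$, then its evaluated set on $P$ is hitting.*

*(b) Every hitting random subset of $V$ is the evaluated set on $P$ of some $(\varepsilon,\delta)$-covering sampler.*

By part (a), all our lower bounds need the guarantee only near $P$. In Example 2.1 with $\varepsilon=0.01$, the radius is about $10^{-6}$. By part (b), they are bounds on the cost of *checking* a guess: they apply even to a sampler designed with $P$ in hand.

## 3 SPEED: HOW MUCH CAN APPROXIMATION SAVE?

Let $a_0=1$ and $a_j=1-\delta^{1/j}$ for $j\ge1$. Define
$$\kappa=\kappa(\delta)=\min_{j\ge1}\frac{a_j}{a_{j-1}},\qquad C=C(\delta)=\lambda\left\lceil\frac{(1+\lambda)\kappa}{1-\kappa}\right\rceil,\qquad \beta_m=\min\Big\{1,\frac{\lambda}{m\theta}\Big\}.$$
We have $e^{-1/\lambda}\le\kappa<1$, so $\kappa\to1$ as $\delta\to0$. If $\delta=(1-\varepsilon)^m$, then $\lambda\ge m\varepsilon$ and hence $\beta_m\ge1-\varepsilon$.

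**Theorem 3.1** (Forward passes). *For every constraint, every LM $P$, every $(\varepsilon,\delta)$-covering sampler and every $m\ge1$, the evaluated set on $P$ satisfies*
$$\mathbb E|T|\ \ge\ \beta_m\,\kappa\,F(m)-CH .$$
*In particular, if $\delta=(1-\varepsilon)^m$, then $\mathbb E|T|\ge(1-\varepsilon)\kappa F(m)-CH$, while CARS meets the same guarantee at expected cost $F(m)$.*

The constant is a rounding effect. Suppose many prefixes have weight just below $1/(j-1)$. An event of probability $\varepsilon$ needs $j$ of them to hide behind, so a sampler can evaluate each with probability $a_j$. CARS evaluates each with probability about $a_{j-1}$.

The theorem says that, up to the factor $\beta_m$ and the additive term, this is the only saving available. Neither mixing prefixes of different masses nor correlating the queries gains more. The rounding effect itself is real.

**Theorem 3.2** (The constant is sharp). *Let $\delta=(1-\varepsilon)^m$, let $\kappa'>\kappa(\delta)$, and let $C'\ge 0$. There are an LM and a constraint on a binary vocabulary, and an $(\varepsilon,\delta)$-covering sampler, for which $\mathbb E|T|<\kappa'F(m)-C'H$.*

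**Counting calls.** Anonymous (2026) measures cost in calls. One call can pass through many prefixes, but through at most one member of an antichain. Define
$$\psi(x)=\begin{cases}1-\delta^x,&x<1,\\ 1,&x\ge1,\end{cases}\qquad K=\max_{A\text{ antichain}}\ \sum_{v\in A}\psi(x_v).$$
The *width* $K$ depends on $P$, $\mathcal L$, $\varepsilon$ and $\delta$, and one bottom-up pass over $V$ computes it.

**Theorem 3.3** (Calls). *Fix any constraint and any LM $P$.*

*(a) Every $(\varepsilon,\delta)$-covering sampler makes at least $\kappa K-C$ calls on $P$ in expectation.*

*(b) Some $(\varepsilon,\delta)$-covering sampler, tailored to $P$, always makes at most $\lceil K\rceil$ calls on $P$.*

Part (b) shows that no lower bound valid for all covering samplers can be much larger than (a). It does not provide a single algorithm that is this cheap on every LM. For CARS we have the following comparison.

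**Corollary 3.4** (CARS against the width). *For every $m\ge1$,*
$$\mathrm{Rej}(m)\le\big(3+\ln(m/Z)\big)\,K/\beta_m .$$
*There are instances with $Z\to0$ on which $\mathrm{Rej}(m)$ is $\Omega(\ln(1/Z))$ times the number of calls needed to evaluate all of $V$.*

So in calls, unlike in passes, CARS can lose a logarithmic factor. On those instances the loss has nothing to do with exactness, since a sampler that has read all of $V$ knows the target.

## 4 SCOPE: WHEN DOES APPROXIMATION PAY?

Anonymous (2026) attributes the cost of global constraints to the *unreachable mass*
$$U_t=\sum_{v\in V:\,P(v)<t}P(v)\,b_v ,$$
the probability that the LM's first mistake comes at a prefix of probability below $t$. Rejection sampling wastes $mU_t/Z$ calls on this mass, in expectation, while producing $m$ samples. Covering samplers pay nearly as much, and here the factor $\kappa$ disappears.

**Corollary 4.1** (Unreachable mass). *For every constraint, every LM and every $0<t\le\theta Z$, each $(\varepsilon,\delta)$-covering sampler makes in expectation at least*
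$$\frac{\lambda\,(U_t-\theta Z)}{\theta Z+(1+\lambda)t}$$
*calls.*

When $\delta=(1-\varepsilon)^m$ and $(1+\lambda)t\ll\theta Z$, the bound is essentially $(\lambda/\theta)U_t/Z-\lambda$, which is at least $(1-\varepsilon)mU_t/Z-\lambda$.

In Example 2.1, take $\varepsilon=0.01$, $\delta=0.05$ and $t=2^{-39}$. Every covering sampler needs at least 2.96 million calls in expectation. CARS meets the guarantee with 299 samples and at most 2.99 million. This holds even when all the $q_u$ are equal. Masking is then exact, but a covering sampler must find that out. The same bound applies to a particle method with any stopping rule that makes it covering.

**Long jobs.** Since $1-\rho^n$ is concave in $n$, we have $F(n)\le(n/m)F(m)$ for $n\ge m$. Up to its constant and additive term, Theorem 3.1 therefore caps the saving on $n$ samples at a factor $n/m$.

The following construction shows that a saving of this size occurs, even under a much stronger guarantee than covering. It combines known tools (Section 6), and we include it to show where the lower bounds stop.

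Masking generates a valid $w$ of positive probability with probability $P(w)/g(w)$, where $g(w)$ is the product of $1-b_v$ over the proper prefixes $v$ of $w$. Let $g_{\max}$ be the largest such value.

**Proposition 4.2** (A pilot suffices). *Draw $m$ samples with CARS, and let $G$ be their largest value of $g$. From then on, draw $w$ by masking and accept it with probability $\min\{1,g(w)/G\}$, discarding draws that get stuck. With probability at least $1-(1-\varepsilon)^m$ over the pilot, the law of an accepted draw is within TV $\varepsilon$ of $P^{\mathcal L}$. Each accepted draw costs at most $g_{\max}/Z$ calls in expectation.*

In Example 2.1, $g_{\max}\le2Z$. A million samples then cost under five million calls, against about $10^{10}$ for CARS. The advice to go approximate on global constraints can thus be right for long jobs, but the guarantee first costs about $m$ exact samples.

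## 5 THE BOUNDS IN NUMBERS

For $j\ge2$ we have $a_j/a_{j-1}\ge(j-1)/j$, so computing $\kappa$ takes only a few terms. This gives $\kappa(0.6)=0.4$, $\kappa(0.05)=0.8135\ldots$ and $\kappa(0.01)=0.8715\ldots$, with $C$ below $2$, $54$ and $180$ respectively. Table 1 applies Theorem 3.1 to three guarantees.

| Guarantee, on every LM | Parameters used | Expected passes, on every LM |
|---|---|---|
| finds each 1% event with probability 95% | $\varepsilon=0.01$, $\delta=0.05$ | $\ge0.80\,F(299)-54H$ |
| $n\ge100$ outputs, jointly within TV $0.01$ of exact | $(1-\varepsilon)^n=0.04$, $\delta=0.05$ | $\ge0.74\,F(n)-54H$ |
| one output within TV $0.1$ of exact | $\varepsilon=0.5$, $\delta=0.6$ | $\ge0.20\,F(1)-2H$ |

Table 1: Lower bounds in terms of the CARS cost $F$.

The additive term matters for small tries. On SQL, Anonymous (2026, Table 3) reports 130,670 prefixes after 100 samples, with a cap of 512 tokens. If that single run is taken as $F(100)$, then matching its coverage at $\delta=0.05$ takes at least about 75,000 passes. On SMILES and SyGuS the tries are too small for Theorem 3.1 to say anything.

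We have not optimized $C$. Some term linear in $H$ is unavoidable, because a lone chain of weight below 1 can be skipped entirely.

## 6 RELATED WORK

We build on the cost formulas and the unreachable mass of Anonymous (2026). The closest lower bound is that of Zhang (2026, Lemma 1 and Theorem 2). It shows that cached rejection sampling is optimal on each instance among *exact* samplers of a list of weights with known bounds. Lemma 2.2(a) uses the same argument of raising unqueried weights, which recalls the optimality proof for A\* search (Dechter & Pearl, 1985).

For exact samplers that argument bounds each query probability separately. For covering samplers it constrains only large sets. Our contribution is to turn those constraints into a bound on total cost with a sharp constant, and to match the bound in calls. Comparing against algorithms tailored to the input is the standard notion of instance optimality (Fagin et al., 2003).

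Botta et al. (2025) and Zhu & Lu (2026) prove worst-case query lower bounds for constrained or reward-guided generation. Block & Polyanskiy (2023) and Shin et al. (2026) give minimax bounds for selecting among independent proposals. Golowich et al. (2026) analyze particle methods when approximate value functions are available, and bound myopic ones from below. Our results do not cover samplers that rely on such promises about the LM or inspect its weights.

The proof of Lemma A.2 adapts the exponential martingale behind Lundberg's inequality in ruin theory. Theorem 3.3(b) uses pivotal rounding (Deville & Tillé, 1998; Srinivasan, 2001). Proposition 4.2 combines a tolerance limit (Wilks, 1941) with an empirically chosen rejection threshold (Caffo et al., 2002). Checking approximate inference against exact samples appears in Grosse et al. (2015).

## REPRODUCIBILITY STATEMENT

We ran no experiments. The numbers come from the stated formulas or are quoted from Anonymous (2026). The proofs have not been machine-checked.

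## A PROOFS

**Lemma 2.2.** (a) Let $S$ be an antichain with $x(S)\ge1$. Choose a valid completion $w_v$ of each $v\in S$, and put $\alpha=\min\{1,\theta Z/P(S)\}$. Define an LM $P'$ as follows. Below each $v\in S$, it generates $w_v$ with probability $\alpha$ and otherwise continues as $P$ does. At every prefix that neither belongs to $S$ nor extends a member of $S$, it has the same next-token distribution as $P$. The TV distance between $P$ and $P'$ is at most $\alpha P(S)\le\theta Z$.

Let $E$ be the set of valid sequences extending a member of $S$. Then
$$P'(E)\ge\alpha P(S)=\min\{P(S),\theta Z\}\ge\theta(Z-Z_S)=\theta\,P'(\mathcal L\setminus E).$$
Also $P'(E)>0$, so $P'^{\mathcal L}(E)\ge\theta/(1+\theta)=\varepsilon$.

Run the sampler on $P$ and on $P'$ with the same random bits. If the run on $P$ evaluates no member of $S$, it evaluates no extension of one either, and the two runs coincide. The run on $P'$ then outputs nothing in $E$, because outputs have evaluated prefixes. This has probability at most $\delta$.

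(b) The sampler draws $T$ and evaluates it. If all answers agree with $P$, it outputs every valid $v\dashv$ with $v\in T$. Otherwise it evaluates every prefix and outputs all of $\mathcal L$.

Fix an LM $P'$ and an event $E$ with $P'^{\mathcal L}(E)\ge\varepsilon$. Flag $v\in V$ if $P'(\cdot\mid v)\ne P(\cdot\mid v)$ or $v\dashv\,\in E$. Let $S$ be the set of flagged prefixes with no flagged proper ancestor. If $T$ meets $S$, some output lies in $E$.

Multiplying next-token probabilities from the root shows that $P'(v)=P(v)$ for $v\in S$. It also shows that $P'(w)=P(w)$ for every valid $w$ extending no member of $S$. Such a $w$ lies outside $E$ if its probability is positive, since otherwise its last proper prefix would be flagged. Hence
$$P(S)\ge P'(E)\ge\theta\,P'(\mathcal L\setminus E)\ge\theta(Z-Z_S).$$
So $x(S)\ge1$, and $T$ misses $S$ with probability at most $\delta$. ∎

**The constant $\kappa$.** The function $(1-e^{-s})/s$ is decreasing, so $ja_j$ increases with $j\ge1$. Hence $a_j/a_{j-1}\ge(j-1)/j$ for $j\ge2$. These ratios tend to 1 while $a_1/a_0<1$, so the minimum exists and lies in $(0,1)$.

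Let $f(u)=1-e^{-\lambda/u}$ with $f(0)=1$, so that $a_j=f(j)$. With $s=\lambda/u$,
$$-(\ln f)'(u)=\frac1\lambda\cdot\frac{s^2}{e^s-1}\le\frac1\lambda ,$$
because $e^s-1\ge s+s^2/2+s^3/6\ge s^2$. Integrating over $[j-1,j]$ gives $\kappa\ge e^{-1/\lambda}$.

**Three lemmas on random sets.** In Lemmas A.1–A.3, $A$ is a finite set with positive weights $x_v$, and $R\subseteq A$ is random. We assume
$$\mathbb P[R\cap S=\emptyset]\le\delta\quad\text{for every }S\subseteq A\text{ with }x(S)\ge1. \tag{2}$$
This assumption passes to subsets of $A$ and survives lowering the weights. It also holds for a random $S$ that is independent of $R$ and always has $x(S)\ge1$.

**Lemma A.1** (Heavy items). *If all weights are at least $1/j$, then $\mathbb E|R|\ge(|A|-j+1)a_j$.*

*Proof.* Let $M=|A|$. We may assume $M\ge j$. Take $S$ uniformly among the $j$-element subsets. Given $|R|=r$, it misses $R$ with probability
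$$\prod_{i=0}^{j-1}\Big(1-\frac r{M-i}\Big)_+\ \ge\ \Big(1-\frac r{M-j+1}\Big)_+^{j}.$$
The right side is convex in $r$. By (2) and Jensen's inequality, $\delta^{1/j}\ge1-\mathbb E|R|/(M-j+1)$. ∎

**Lemma A.2** (Light items). *If all weights are at most $\eta\le1$ and $X=x(A)$, then*
$$\mathbb E|R|\ge\frac{\lambda(X-1)}{1+(1+\lambda)\eta}.$$

*Proof.* Assume $X>1$. Reveal the items in a uniformly random order, independent of $R$, and stop when the revealed weight first reaches 1. The revealed set $S$ satisfies $1\le x(S)<1+\eta$.

Condition on $R$, and let $r=|R|$. Suppose that $\Gamma=X-1-\eta r>0$, and put $\gamma=r/\Gamma$. Let $s_i$ be the weight of the first $i$ items. Let $Y_i=e^{\gamma s_i}$ if none of them is in $R$, and $Y_i=0$ otherwise.

Suppose that the process has not stopped, that $Y_i>0$, and that $N$ items remain. Exactly $r$ of them lie in $R$, and the other $N-r$ weigh at least $\Gamma$ in total. Using $e^{\gamma x}\ge1+\gamma x$,
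$$\mathbb E[Y_{i+1}\mid\text{past}]\ \ge\ Y_i\,\frac{N-r+\gamma\Gamma}{N}=Y_i .$$
So the stopped process is a submartingale that starts at 1. Its final value is zero unless $S$ misses $R$, and it is at most $e^{\gamma(1+\eta)}$. Therefore
$$\mathbb P[R\cap S=\emptyset\mid R]\ \ge\ h(r):=\exp\Big(-\frac{(1+\eta)\,r}{X-1-\eta r}\Big).$$
Setting $h(r)=0$ for $r\ge(X-1)/\eta$ makes this true for every $r$.

The function $h$ is convex on $[0,\infty)$. To see this, put $u=\eta r/(X-1)$ and $c=(1+\eta)/\eta\ge2$. For $u<1$ we have $h=e^{-cu/(1-u)}$, whose second derivative in $u$ is
$$h\cdot\frac{c\,\big(c-2(1-u)\big)}{(1-u)^4}\ge0 .$$
Both $h$ and its first derivative tend to zero as $u\to1$.

By (2) and Jensen's inequality, $\delta\ge h(\bar r)$, where $\bar r=\mathbb E|R|$. So either $\bar r\ge(X-1)/\eta$, or $(1+\eta)\bar r\ge\lambda(X-1-\eta\bar r)$. Each case gives the claim. ∎

**Lemma A.3** (Arbitrary weights). $\ \mathbb E|R|\ge\kappa\sum_{v\in A}\psi(x_v)-C$.

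*Proof.* Let $J=\lceil(1+\lambda)\kappa/(1-\kappa)\rceil$, so that $C=J\lambda$. For $1\le j\le J$, let $A_j$ contain the items with $\lceil1/x_v\rceil=j$. These have $x_v\ge1/j$ and $\psi(x_v)\le a_{j-1}$, so $\kappa\psi(x_v)\le a_j$. Lemma A.1 gives
$$\mathbb E|R\cap A_j|\ge\kappa\sum_{v\in A_j}\psi(x_v)-(j-1)a_j .$$
The last term is zero for $j=1$. It is at most $\lambda$ otherwise, because $a_j\le\lambda/j$.

The remaining items form a set $A_*$ with weights below $1/J$, and on them $\psi(x_v)\le\lambda x_v$. Our choice of $J$ gives $1+(1+\lambda)/J\le1/\kappa$. Lemma A.2 then yields
$$\mathbb E|R\cap A_*|\ge\kappa\lambda\big(x(A_*)-1\big)\ge\kappa\sum_{v\in A_*}\psi(x_v)-\lambda ,$$
where the first inequality is trivial if $x(A_*)\le1$. Adding the bounds loses at most $J\lambda$. ∎

**Theorem 3.1.** We first show that for every $v\in V$,
$$\beta_m(1-\rho_v^m)\le\psi(x_v). \tag{3}$$
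This is clear if $x_v\ge1$. If $x_v<1$, then $Z_v<Z$ and
$$\frac1{\rho_v}=1+\theta\,\frac{x_vZ-Z_v}{Z-Z_v}\le1+\theta x_v\le e^{\theta x_v}.$$
By concavity, $\beta_m(1-e^{-m\theta x_v})\le1-e^{-\beta_mm\theta x_v}\le1-e^{-\lambda x_v}$. This proves (3).

Now let $A$ be any antichain. By Lemma 2.2(a), $R=T\cap A$ satisfies (2), so
$$\mathbb E|T\cap A|\ge\kappa\sum_{v\in A}\psi(x_v)-C. \tag{4}$$
The prefixes in $V$ of each length $0,\dots,H-1$ form an antichain. Sum (4) over these $H$ antichains, and apply (3) and (1). ∎

**Theorem 3.2.** Choose $j$ with $a_j/a_{j-1}=\kappa$, and let $c(x)=1-(1+\theta x)^{-m}$. We pick a number $x$ with $\lceil1/x\rceil=j$ and $a_j<\kappa'c(x)$.

- If $j=1$, take $x$ large, so that $c(x)$ is close to $1=a_0$.
- If $j\ge2$, take $x$ just below $1/(j-1)$. For $x\le1$ we have $1+\theta x\ge(1+\theta)^x$, and also $\delta=(1+\theta)^{-m}$. Hence $c(x)\ge1-\delta^x$, which tends to $a_{j-1}$.

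For a large integer $D$, let $H=2D+2$ and
$$\mathcal L=\{\dashv\}\cup\{u0^D\dashv\ :u\in\{0,1\}^D\}.$$
The LM stops immediately with probability $Z=1/(1+2^D\theta x)$. Otherwise it emits $u0^D1\dashv$ for a uniform $u$. Thus $P(\mathcal L)=Z$. For each $u$, the chain $u,u0,\dots,u0^D$ consists of $D+1$ prefixes with $P(v)=\theta xZ$, $Z_v=0$ and $x_v=x$. By (1),
$$F(m)\ge2^D(D+1)\,c(x).$$

Let $T$ contain all prefixes shorter than $D$, together with each whole chain independently with probability $a_j$. An antichain of weight at least 1 either contains a prefix shorter than $D$, or meets at least $j$ chains. So $T$ misses it with probability at most $(1-a_j)^j=\delta$. By Lemma 2.2(b), some covering sampler has
$$\mathbb E|T|\le2^D\big(1+(D+1)a_j\big).$$
For large $D$ this is below $\kappa'F(m)-C'H$. ∎

**Theorem 3.3.** (a) A call evaluates at most one member of an antichain. Apply (4) to an antichain attaining $K$.

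(b) Define, from the leaves upward,
$$\varphi(v)=\max\Big\{\psi(x_v),\ \sum_{v'\text{ child of }v}\varphi(v')\Big\},\qquad z_v=\varphi(v)-\sum_{v'\text{ child of }v}\varphi(v').$$
Then $z_v\in[0,1]$, the entries of $z$ in the subtree at $v$ sum to $\varphi(v)$, and $\varphi(\mathrm{root})=K$.

We round $z$, processing children before parents. While the current node's subtree contains two entries $z_a,z_b\in(0,1)$, transfer mass between them until one reaches 0 or 1. Choose the direction of the transfer at random, so that the change has mean zero. Integer entries are never changed, and a processed subtree contains at most one fractional entry. After the root is processed, round the remaining fractional entry, if there is one, up to 1.

Exactly $\lceil K\rceil$ entries now equal 1. Let $T$ consist of these prefixes and their ancestors, so that $\lceil K\rceil$ calls evaluate it. By Lemma 2.2(b), it remains to show that $T$ is hitting.

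For an antichain $S$, track
$$\Pi=\prod_{v\in S}\Big(1-\sum_{u\text{ in the subtree at }v}z_u\Big)_+ .$$
Initially $\Pi\le\prod_{v\in S}(1-\psi(x_v))\le\delta^{x(S)}$. At the end, $\Pi$ is the indicator that $T$ misses $S$.

A transfer made while processing a member of $S$, or one of its descendants, leaves $\Pi$ unchanged. In any other transfer, a subtree of $S$ that contains $a$ or $b$ has already been processed. It therefore contains no other fractional entry. As a function of $(z_a,z_b)$, the product $\Pi$ is then a nonnegative constant times one of
$$1,\qquad 1-z_a,\qquad 1-z_b,\qquad (1-z_a)(1-z_b).$$
Each is concave along lines on which $z_a+z_b$ is constant, so $\mathbb E\Pi$ does not increase. The final rounding cannot increase $\Pi$ either. Hence $\mathbb P[T\cap S=\emptyset]\le\delta^{x(S)}$, which is at most $\delta$ when $x(S)\ge1$. ∎

**Corollary 4.1.** Let $A$ consist of the $v\in V$ with $P(v)<t$ that have no proper ancestor with this property. It is an antichain. Every sequence counted in $U_t$ extends a member of $A$, so $P(A)\ge U_t$. By Lemma 2.2(a), $T\cap A$ satisfies (2) with the lowered weights $P(v)/(\theta Z)$. Apply Lemma A.2 with $\eta=t/(\theta Z)$ and $X\ge U_t/(\theta Z)$. The number of calls is at least $|T\cap A|$. ∎

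**Corollary 3.4.** Write $c_v=1-\rho_v^m$ and $t=Z/m$. By (3), the sum of $c_v$ over any antichain is at most $K/\beta_m$. We split the sum for $\mathrm{Rej}(m)$ in (1) at $P(v)=t$.

*Prefixes with $P(v)<t$.* We have $c_v\le m(1-\rho_v)\le mP(v)/Z$, so these prefixes contribute at most $mU_t/Z\le mP(A)/Z$. Here $A$ is the antichain from the previous proof. For $v\in A$, the inequality $\rho_v\le Z/(Z+P(v))$ gives
$$c_v\ge\frac{mP(v)}{Z+mP(v)}\ge\frac{mP(v)}{2Z}.$$
The contribution is therefore at most $2K/\beta_m$.

*Prefixes with $P(v)\ge t$.* For $s>0$, let $B_s=\{v\in V:P(v)(1-b_v)<s\le P(v)\}$. This is an antichain, because every proper descendant of $v$ in $V$ has probability at most $P(v)(1-b_v)$. If $P(v)\ge t$, then
$$\int_{t/e}^1\mathbf 1[v\in B_s]\,\frac{ds}s\ \ge\ \min\Big\{1,\ln\frac1{1-b_v}\Big\}\ \ge\ b_v .$$
Multiplying by $c_v$ and summing bounds the contribution by $(1+\ln(m/Z))K/\beta_m$.

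For the last claim, keep the constraint from the proof of Theorem 3.2 and set $Z=1/(1+4^D)$. Let the LM emit each of the $D$ required zeros with probability $1/2$, and emit $1\dashv$ otherwise. Every chain prefix has $P(v)\ge Z$, $Z_v=0$ and $b_v\ge1/2$. So $c_v\ge1/2$ and $\mathrm{Rej}(m)\ge2^DD/4$. On the other hand, $2^D$ calls evaluate all of $V$, and $D=\Theta(\ln(1/Z))$. ∎

**Proposition 4.2.** One masked draw yields and accepts $w$ with probability $P(w)/\max\{g(w),G\}$. Summing over $w$, the acceptance probability is at least $Z/g_{\max}$.

The accepted law $Q$ is proportional to $P^{\mathcal L}(w)\min\{1,G/g(w)\}$. If $P^{\mathcal L}(g>G)\le\varepsilon$, the normalizing constant is at least $1-\varepsilon$. Then $Q\le P^{\mathcal L}/(1-\varepsilon)$, so the TV distance is at most $\varepsilon$.

Let $g_*$ be the smallest value of $g$ on the support of $P^{\mathcal L}$ with $P^{\mathcal L}(g>g_*)\le\varepsilon$. By minimality, $P^{\mathcal L}(g<g_*)<1-\varepsilon$. The condition on $G$ fails only if all $m$ independent pilot samples have $g<g_*$. This has probability at most $(1-\varepsilon)^m$. ∎
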